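# A separation principle for the unsupervised segmentation of functional images

Claude

*Autonomous unpublished manuscript*

**Abstract**

A functional image carries a noisy curve at each of its $N$ pixels. We determine the minimax error with which the pixels can be divided into two classes without training labels. The noise is Gaussian with a known common covariance, and the class proportions are asymptotically fixed. The admissible label patterns, the admissible mean curves and the dimension of the curves are otherwise arbitrary.

Let $\tau$ be the best contrast of a single linear feature learned from a *labelled* image, and let $\rho(t)$ be the minimax error for a *grey-level* image of known contrast $t$. We prove that the minimax error of the unsupervised problem is $\rho(\tau)$, up to factors arbitrarily close to one in the error, the contrast and the sample size, and an additive term $\log^4N/\tau^2$. The conditions are that $\tau\gg\log^3N$ and that grey-level errors at contrasts of order $\tau$ are $o(1/\log^2N)$. Over explicit ranges of signal strength, we deduce minimax rates for the horizon model with Besov curves, and for recursive dyadic partitions with a bounded but unknown number of classes.

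KEYWORDS: Misclassification rate; Dimension reduction; Horizon model; Recursive dyadic partition; Minimax lower bound.

## 1. INTRODUCTION

In functional MRI, spectroscopic imaging and remote sensing, each pixel records a whole curve, and the aim is to group the pixels into classes whose mean curves are unknown. Two kinds of prior information are available. The curves are smooth or sparse, and the classes occupy regions of simple shape. How small can the misclassification rate be made when both are fully used?

Antoniadis, Bigot and von Sachs (2006) proposed to reduce the curves to a few discriminating wavelet coefficients, to fit a mixture model, and then to pool pixels by recursive dyadic partitioning (RDP). Their theory treats the functional and spatial parts separately. The spatial result, modelled on Kolaczyk *et al.* (2005), is an upper bound on a Hellinger risk with the class densities taken as known. It leaves open the misclassification rate when the curves must be learned from the same unlabelled image. It also leaves open whether reducing the dimension before segmenting loses anything.

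Each half of the problem has a developed literature. For boundary and partition recovery, see Korostelev and Tsybakov (1993), Donoho (1999), Madrid Padilla *et al.* (2021) and Kim and Ohn (2026). Bhattacharyya and Sang (2026) allow complex pixel values, of fixed dimension and with fixed separation between classes. For high-dimensional mixtures without spatial structure, Azizyan *et al.* (2013) study sparse means. Projection on learned directions is used for clustering curves by Delaigle *et al.* (2019) and for locating change points by Wang and Samworth (2018).

The closest earlier result is that of Ndaoud (2022). For a symmetric two-component mixture with unrestricted labels, and means restricted only by their distance, he found the sharp exponent of the minimax error and showed that it agrees with the supervised one. His analysis relies on an explicit Gaussian prior for the means and on independent labels.

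We allow an arbitrary set of curves and an arbitrary set of label patterns with given proportions. For two classes in Gaussian noise, and under the logarithmic conditions of Section 3, we prove that

$$\text{minimax misclassification error}\ \approx\ \rho(\tau).$$

Here $\rho$ depends only on the geometry, and $\tau$ only on the curves and the class proportions. No constant factor is lost. In this range, reduction to one linear feature per pixel is therefore asymptotically optimal among all procedures, and the feature can be learned as well without labels as with them. This holds even when the difference of the class curves cannot be estimated consistently.

Section 2 sets up the model, defines $\rho$ and $\tau$, and describes the estimator. Section 3 states the main theorem and a version, up to constants, for an unknown number of classes. Section 4 works out examples, including the horizon model with Besov curves. Section 5 discusses limitations. The proofs are in the Appendix.

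## 2. STATISTICAL FRAMEWORK AND METHODOLOGY

### 2.1 Formal model description

Pixel $i\in\{1,\dots,N\}$ has a label $\eta(i)\in\{0,1\}$. We observe the mean curve of its class at $n$ points, with independent $\mathcal N(0,\sigma^2)$ errors. Serially correlated errors with a known nonsingular covariance, common to the classes, reduce to this case by whitening. After an orthogonal transform, such as a discrete wavelet transform, and multiplication by $\sqrt N/\sigma$, the data are

$$X_i=f_{\eta(i)}+\sqrt N\,\xi_i,\qquad \xi_i\ \text{independent }\mathcal N(0,I_n). \tag{1}$$

We know that $\eta\in\mathcal H$ and $f=(f_0,f_1)\in\Theta$, for given nonempty sets $\mathcal H\subset\{0,1\}^N$ and $\Theta\subset\mathbb R^n\times\mathbb R^n$. Put $\theta=f_1-f_0$. Limits are taken as $N\to\infty$, and $n$, $\mathcal H$, $\Theta$ may depend on $N$ in any way. We fix $\pi_0,\pi_1>0$ with sum one and assume

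**(A)** $\max_{\eta\in\mathcal H}|\bar\eta-\pi_1|\to0$, where $\bar\eta=N^{-1}\sum_i\eta(i)$.

For curves we use the Euclidean product $v\cdot\theta$ and norm $|\theta|$. For scalar images we use $\langle g,g'\rangle=N^{-1}\sum_i g(i)g'(i)$ and its norm $\|\cdot\|$. Covariances of images refer to this product, so that a *standard noise* $z$ satisfies $\langle z,g\rangle\sim\mathcal N(0,\|g\|^2)$. Two labellings differ on a proportion $d(g,\eta)=\|g-\eta\|^2$ of the pixels. Since class names are arbitrary, the misclassification error is

$$\ell(g,\eta)=\min\{d(g,\eta),\,1-d(g,\eta)\}.$$

Write $X[g]=N^{-1}\sum_i g(i)X_i$, which has law $\mathcal N(\bar gf_0+\langle g,\eta\rangle\theta,\ \|g\|^2I_n)$. A unit vector $v$ defines the feature image

$$Xv=(v\cdot X_i)_i=v\cdot f_0+(v\cdot\theta)\,\eta+z .$$

We call $|v\cdot\theta|$ its *contrast*.

All procedures may be randomised. In particular, a Gaussian observation can be split into independent *copies* with weights $w_j$, $\sum w_j\le1$. Copy $j$ has the original mean, and the original covariance divided by $w_j$ (see Nemirovski 2000).

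### 2.2 A purely spatial and a purely functional problem

**Grey-level segmentation.** Observe $y=t\eta+z$, with known contrast $t$ and standard noise $z$. Define

$$\rho(t)=\min\Big\{r:\ \text{some labelling }\hat\eta(y)\text{ satisfies }\mathbb P_\eta\{d(\hat\eta,\eta)\le r\}\ge\tfrac12\text{ for all }\eta\in\mathcal H\Big\}.$$

This is a minimax median in the sense of Ma *et al.* (2024). It is non-increasing in $t$ and does not involve $\Theta$.

**Supervised choice of a feature.** A *labelled sample of weight* $\lambda$ consists of independent vectors

$$Y_a\sim\mathcal N\big(f_a,\ I_n/(\lambda\pi_a)\big),\qquad a=0,1 .$$

These are the class means of $\lambda N$ labelled pixels. A *learner* maps them to a unit vector $\hat v$. Define

$$\tau_\lambda=\sup\Big\{t:\ \text{some learner satisfies }\mathbb P_f\{|\hat v\cdot\theta|\ge t\}\ge\tfrac12\text{ for all }f\in\Theta\Big\}.$$

This is non-decreasing in $\lambda$ and does not involve $\mathcal H$.

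### 2.3 Overall procedure

Fix $\varepsilon\in(0,1)$ and a target contrast $t\le\tau_{1-\varepsilon}$. Under the conditions of Theorem 3.1, the Appendix converts solutions of the two problems above into the following tools. Each guarantee holds with probability at least $1-3/N$.

* A *list learner*. From a labelled sample of weight $1-\varepsilon/2$ it returns $N^{O(1)}$ unit vectors, one of which has contrast at least $(1-\varepsilon/4)t$.
* A *coarse rule* $A_0$. At a contrast $s_0=o(t)$, it achieves $d(A_0,\eta)\le\delta$, where $\delta=o(1/\log^2N)$.
* A *fine rule* $A_1$. At contrast $s_1=(1-3\varepsilon/4)t$, it achieves $\|A_1-\eta\|\le\rho((1-\varepsilon)t)^{1/2}+C\sqrt{\log N}/t$.

Split $X$ into a copy $X^0$ of weight $1-\varepsilon/4$ and copies $X^1,\dots,X^4$ of weight $\varepsilon/16$. For a labelling $g$, let $\Pi_g$ be the projection on $\mathrm{span}(1,g)$. A *count* is a guess $\kappa\in\{0,1/N,\dots,1\}^2$ for $(\bar\eta,\langle g,\eta\rangle)$. The correct count determines $\Pi_g\eta$. We use two operations, which return an arbitrary output when they are undefined.

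*Learning from $(g,\kappa)$.* Solve $X^0[1]=f_0+\kappa_1\theta$ and $X^0[g]=\bar gf_0+\kappa_2\theta$ for $(f_0,f_1)$. Add Gaussian noise so that the solution has the covariance of a labelled sample of weight $1-\varepsilon/2$. Apply the list learner.

*Segmenting a copy $X'$ by $A_j$, given $(g,\kappa,v)$.* Compute $\hat b=v\cdot X^1[g-\bar g]/(\kappa_2-\bar g\kappa_1)$ and form

$$s_j\big\{\Pi_g\eta+(I-\Pi_g)X'v/\hat b\big\}, \tag{2}$$

with $\Pi_g\eta$ evaluated from $\kappa$. Add Gaussian noise to make the total noise standard, and apply $A_j$.

The estimator is obtained in five steps.

1. Let $\mathcal G$ be a maximal subset of $\mathcal H$ with pairwise distances $d>2/\log N$. Learn from every $(g,\kappa)$ with $g\in\mathcal G$, and collect the resulting vectors in $\mathcal V$.
2. Let $(\hat g,\hat v)$ maximise $|v\cdot X^2[g-\bar g]|$ over $\mathcal G\times\mathcal V$.
3. For each $\kappa$, segment $X^3$ by $A_0$, given $(\hat g,\kappa,\hat v)$. Call the result $g_\kappa$.
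4. For each $\kappa,\kappa'$ and each $v$ learned from $(g_\kappa,\kappa')$, segment $X^0$ by $A_1$, given $(g_\kappa,\kappa',v)$.
5. Among the outputs $g$ of Step 4 with $\bar g(1-\bar g)\ge\pi_0\pi_1/2$, return one maximising $|\langle X^4\hat v,u_g\rangle|$, where $u_g=(g-\bar g)/\|g-\bar g\|$.

In Step 4 the feature is learned from $\Pi_gX^0$ and applied to $(I-\Pi_g)X^0$. For fixed $g$ these two parts are independent, so both tasks can use almost all of the signal.

## 3. STATISTICAL ASPECTS OF DIMENSION REDUCTION AND SEGMENTATION

### 3.1 The minimax misclassification error for two classes

Let $t=t_N$ satisfy

**(B)** $t/\log^3N\to\infty$, and $\rho(ct)\log^2N\to0$ for every fixed $c>0$.

This is a condition on signal strength. It requires no convexity, product structure or entropy regularity of $\mathcal H$.

**Theorem 3.1.** *Assume (A) and (B) in model (1), and fix $\varepsilon\in(0,1)$.*

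*(i) If $t\le\tau_{1-\varepsilon}$, the estimator of Section 2.3 satisfies*

$$\inf_{\eta\in\mathcal H,\,f\in\Theta}\ \mathbb P_{\eta,f}\Big\{\ell(\hat\eta,\eta)\le(1+\varepsilon)\,\rho\big((1-\varepsilon)t\big)+\frac{\log^4N}{t^2}\Big\}\longrightarrow1 .$$

*(ii) If $t\ge\tau_{1+\varepsilon}$, then, with the supremum taken over all estimators,*

$$\sup_{\hat\eta}\ \inf_{\eta\in\mathcal H,\,f\in\Theta}\ \mathbb P_{\eta,f}\Big\{\ell(\hat\eta,\eta)\le(1-\varepsilon)\,\rho\big((1+\varepsilon)t\big)-\frac{\log^4N}{t^2}\Big\}\longrightarrow0 .$$

Proof: see Appendix.

Let $R_N$ be the minimax median of $\ell$ in model (1). The factors $1\pm\varepsilon$ allow for sets on which $\rho$ or $\tau_\lambda$ changes abruptly. Suppose that (B) holds for $t=\tau_1$, that $\tau_1^2\rho(\tau_1)\gg\log^4N$, and that the ratios $\tau_{1\pm\varepsilon}/\tau_1$ and $\rho((1\pm\varepsilon)\tau_1)/\rho(\tau_1)$ tend to one as $N\to\infty$ and then $\varepsilon\to0$. The theorem then gives

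$$R_N=(1+o(1))\,\rho(\tau_1).$$

### 3.2 Why one feature is enough

Part (ii) is the harder statement. An estimator may use the curves nonlinearly, or alternate between estimating curves and labels, and no explicit least favourable prior is available for either. The proof shows that the whole functional image can be simulated, accurately enough, from one grey-level image.

First, if no learner reaches contrast $t$, we can discard an event of small probability so that the posterior mean of $\theta$ has norm at most about $t$. Next we reveal a labelled sample in small batches. The posterior mean is then a bounded martingale, so some batches hardly move it. In the directions orthogonal to the current posterior mean, such a batch can be replaced by pure noise at a small cost in relative entropy. The one remaining direction is a grey-level image.

The cost need not tend to zero. However, a grey-level rule can beat $\rho$ uniformly only with exponentially small probability, and this exponent dominates the cost.

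Several ingredients have antecedents. The discarding step is a form of the zonoid trimming of Koshevoy and Mosler (1997). The choice of a batch follows the pinning and localisation arguments of Montanari (2008) and Eldan (2020). Reverse hypercontractivity was used for strong converses by Liu *et al.* (2020), and for amplifying tests in Gaussian models by Nagda and Wein (2026).

### 3.3 Recursive dyadic partitions with an unknown number of classes

Let $N$ be a power of four, with the pixels forming a square grid. An RDP is obtained from the unit square by repeatedly dividing squares into four. Fix $L_{\max}$. For each $2\le L\le L_{\max}$, fix positive proportions $\pi^L_1,\dots,\pi^L_L$ and let $\Theta_L$ be any nonempty set of $L$-tuples of curves.

Let $\mathcal H_L$ consist of the labellings that are constant on the squares of some RDP with at most $m$ squares, and whose class proportions are within $1/\log N$ of the $\pi_a^L$. Model (1) now has $L$ labels, and the error is minimised over permutations of the labels. For each pair $a\ne b$, define the best contrast for $f_a-f_b$ as in Section 2.2, the learner seeing all $L$ class means. Let $\tau^L_\lambda$ be the smallest of these contrasts.

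**Theorem 3.2.** *Suppose that $m\ge\log^5N$, $m\log^2N=o(t^2)$ and $t^2\le N$. Fix $\varepsilon\in(0,1)$. There are constants $c,C>0$, depending only on $\varepsilon$, $L_{\max}$ and the proportions, with the following properties.*

*(i) There is an estimator that is not given $L$ such that, whenever $t\le\tau^L_{1-\varepsilon}$, it returns exactly $L$ classes and has error at most $Cm/t^2$, with probability tending to one uniformly over $\mathcal H_L\times\Theta_L$.*

*(ii) If $t\ge\tau^L_{1+\varepsilon}$, then for every estimator, even one given $L$, the supremum over $\mathcal H_L\times\Theta_L$ of the probability of an error above $cm/t^2$ tends to one.*

Proof: see Appendix.

## 4. EXAMPLES

To apply Theorem 3.1 one computes $\tau$ and $\rho$ separately. We do so for unstructured curves, and for the Besov and horizon classes considered by Antoniadis *et al.* (2006).

Let $n=2^J$ and $\varsigma=\sigma/\sqrt{nN}$. Then $f_a=\beta^a/\varsigma$, where $\beta^a$ is the vector of wavelet coefficients, normalised so that $|\beta^a|$ is the empirical $L^2$ norm of the curve. We include the scaling coefficient in level $0$. Fix $0<p\le2$ and $\alpha$ with $\alpha'=\alpha+\frac12-\frac1p>0$. For $0<\Delta\le1$, the *Besov class* consists of pairs in the unit ball of $B^\alpha_{p,\infty}$ at distance at least $\Delta$:

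$$\max_{a,j}\ 2^{j\alpha'}\Big(\sum_k|\beta^a_{jk}|^p\Big)^{1/p}\le1,\qquad|\beta^1-\beta^0|\ge\Delta .$$

In the *horizon class*, $\eta(i)=1$ when the centre of pixel $i$ lies below the graph of a 1-Lipschitz function from $[0,1]$ to $[0,1]$ with integral $\pi_1$.

**Proposition 4.1.** *Fix $\lambda>0$.*

*(a) If $\Theta=\{f:|\theta|^2\ge E\}$ and $E,n\to\infty$, then*

$$\tau_\lambda^2=(1+o(1))\,\frac{E^2}{E+n/(\lambda\pi_0\pi_1)} .$$

*(b) For the Besov class put*

$$E=\frac{\Delta^2}{\varsigma^2},\qquad D=\Big(\frac{\varsigma^{2-p}}{\Delta^2}\Big)^{1/(p\alpha')},\qquad T=\frac{E}{\sqrt{E+D}} .$$

*If $D\le n$ and $T\to\infty$, then $\tau_\lambda\asymp T$. This order is attained by level-dependent soft thresholding.*

*(c) For the horizon class, $\rho(t)\asymp1/t$ whenever $t\to\infty$ and $t=o(\sqrt N)$.*

Proof: see Appendix.

With equal proportions, the quantity $\tau_1/(2\sqrt N)$ in (a) is asymptotically the signal-to-noise ratio of Ndaoud (2022). By Theorem 3.1 the same ratio, with the same constant, applies to every spatial class satisfying (A) and (B). Part (c) is the classical boundary calculation (Korostelev and Tsybakov 1993), carried out at low contrast. Inserting (b) and (c) in Theorem 3.1 gives the following rate.

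**Corollary 4.2.** *For the horizon class and the Besov class, if $D\le n$ and $\log^4N\ll T\ll\sqrt N$, then*

$$R_N\ \asymp\ \frac{\varsigma}{\Delta}+\frac{\varsigma^2}{\Delta^2}\Big(\frac{\varsigma^{2-p}}{\Delta^2}\Big)^{1/(2p\alpha')} .$$

The first term is the error for known curves. The second is the price of learning them, and equals $\varsigma^2\Delta^{-2-1/(2\alpha)}$ when $p=2$. The two terms balance at the estimation rate $\Delta\asymp\varsigma^{2\alpha/(2\alpha+1)}$. The expression reaches order one only at the smaller detection rate of Lepski and Spokoiny (1999), namely $\Delta\asymp\varsigma^{4\alpha''/(4\alpha''+1)}$ with $\alpha''=\alpha+\frac14-\frac1{2p}$.

Between these two rates $T^2=o(E)$. In the worst case every learned feature is then almost orthogonal to $\theta$, and yet the image can be segmented consistently throughout the range of the corollary. The hardest curves in the proof have coefficients of size $\varsigma$, which is $\sqrt N$ times below the noise level of one pixel. Our learner accordingly thresholds spatial averages rather than individual curves.

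## 5. CONCLUSION

For two classes, and under (A) and (B), unsupervised segmentation of a Gaussian functional image separates into the supervised choice of one feature and the segmentation of a grey-level image. Sharp solutions of these two problems combine into a sharp solution of the original one.

Some restrictions remain. The estimator uses $\mathcal H$, $\Theta$ and $t$, so adaptation is not addressed. It makes $|\mathcal G|N^{O(1)}$ calls to its ingredients, which is polynomial for the horizon class but not in general. The remainder $\log^4N/t^2$ dominates for very small label classes, such as a single change point. For more than two classes we have treated only RDPs, and only up to constants. Unknown or class-dependent covariances, which Antoniadis *et al.* (2006) allow in their algorithm, are not covered.

## APPENDIX

Constants may depend on $\varepsilon$ and the proportions, and in Proposition 4.1 on $\lambda,\alpha,p$. Stochastic orders in the upper bounds are uniform in $(\eta,f)$. We write $K(\cdot\,\|\,\cdot)$ for relative entropy and use three classical results.

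*Reverse hypercontractivity* (Borell 1982). Let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $(1-\gamma)I$, $0<\gamma<1$. For nonnegative $\phi,\psi$,
$$\mathbb E\,\phi(z)\psi(z')\ge(\mathbb E\phi^\gamma\ \mathbb E\psi^\gamma)^{1/\gamma}.$$

*Logarithmic Sobolev inequality* (Gross 1975). If $\varphi$ is the density of $\mathcal N(\mu,I/h)$ and $\phi$ is a smooth positive density, then
$$K(\phi\,\|\,\varphi)\le(2h)^{-1}\int|\nabla\log(\phi/\varphi)|^2\phi .$$

*Minimax theorem* (Le Cam 1986, Chapter 2). Consider a dominated model, a compact metric action space, and a bounded loss that is lower semicontinuous in the action. The minimax risk over randomised rules is the supremum of the Bayes risks over finitely supported priors. The supremum is attained if the parameter set is finite.

### Two amplification lemmas

**Lemma A.1.** *Let $0<\gamma<1$ and $\Lambda\ge1$, and let $z$ be standard Gaussian. Suppose that a procedure with input $(1-\gamma)\mu+z$ succeeds with probability at least $e^{-\Lambda}$. From $\mu+z$, without knowing $\mu$, one can generate $M=\lceil e^{3\Lambda/\gamma}\rceil$ outputs of which at least one succeeds with probability at least $1-2e^{-\Lambda}$.*

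*Proof.* Run the procedure independently on $(1-\gamma)(\mu+z)+\{1-(1-\gamma)^2\}^{1/2}z_j$, $j\le M$, with fresh standard noises $z_j$. Let $a(z)$ be the conditional success probability of one run, and let $B=\{a(z)<e^{-2\Lambda/\gamma}\}$. Reverse hypercontractivity gives

$$e^{-2\Lambda/\gamma}\ge\mathbb E\,1_B\,a(z)\ge\big(\mathbb P(B)e^{-\Lambda}\big)^{1/\gamma}.$$

So $\mathbb P(B)\le e^{-\Lambda}$. Outside $B$, all runs fail with probability at most $\exp(-e^{\Lambda/\gamma})\le e^{-\Lambda}$. ∎

**Lemma A.2.** *Let $0<\gamma\le1/4$ and $\Lambda\ge1$. Suppose that a rule at contrast $s$ achieves $d\le r$ with probability at least $e^{-\Lambda}$ for every $\eta\in\mathcal H$. Then a rule at contrast $se^{2\gamma}$ achieves*

$$\|\hat\eta-\eta\|\le\sqrt r+\frac{6\sqrt\Lambda}{\gamma s}$$

*with probability at least $1-3e^{-\Lambda}$ for every $\eta\in\mathcal H$.*

*Proof.* Since $(1-\gamma)^{-2}+\gamma\le e^{4\gamma}$, we can split the image into independent images of contrasts $s/(1-\gamma)$ and $s'=s\sqrt\gamma$. Apply Lemma A.1 to the first. Choose $\hat\eta$ from the resulting list by least squares on the second, $s'\eta+z$.

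With probability at least $1-Me^{-x^2/2}$, every $g$ in the list satisfies $|\langle z,g-\eta\rangle|\le x\|g-\eta\|$. The least squares inequality then gives $\|\hat\eta-\eta\|^2-\|g-\eta\|^2\le(2x/s')(\|\hat\eta-\eta\|+\|g-\eta\|)$. Hence

$$\|\hat\eta-\eta\|\le\min_g\|g-\eta\|+2x/s' . \tag{3}$$

Take $x^2=7\Lambda/\gamma$, for which $Me^{-x^2/2}\le e^{-\Lambda}$. ∎

These lemmas, with $\Lambda=\log N$ and fixed $\gamma$, supply the tools of Section 2.3. Lemma A.1 gives the list learner, because $(1-\varepsilon/4)t<\tau_{1-\varepsilon}$. Lemma A.2 gives $A_1$. By (B) and a diagonal argument, there is $c_N\to0$ with $c_Nt\ge\log^3N$ and $\rho(c_Nt)\log^2N\to0$. Lemma A.2 with $\gamma=1/4$ then gives $A_0$, with $s_0=2c_Nt$. Only (B) is needed for $A_0$.

### Proof of Theorem 3.1 (i)

*The two operations.* Let $g$ be fixed with $d(g,\eta)\le2/\log N$, and let $\kappa$ be correct. The solution of the linear equations is then Gaussian and unbiased for $f$, with a known covariance $\Sigma\otimes I_n$. By (A), $\Sigma\to\mathrm{diag}\{1/((1-\varepsilon/4)\pi_a)\}$. For large $N$, adding noise therefore produces exactly a labelled sample of weight $1-\varepsilon/2$, and the guarantee of the list learner applies. The list depends on $X^0$ only through $\Pi_gX^0$.

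For segmentation, let $\kappa$ be correct and let $X'$ have weight $w$. Suppose that, given $(g,v)$, the variables $X^1$ and $(I-\Pi_g)X'$ are independent with their usual laws. Put $b=v\cdot\theta$. Then $\hat b=b+O_P(1)$, provided $|\langle g-\bar g,\eta\rangle|$ is bounded below. If $s_j^2\le w\hat b^2$, the input built from (2) is

$$s_j\eta+e+z,\qquad\|e\|\le s_j\,|b/\hat b-1| . \tag{4}$$

Conditionally on $(g,v,\hat b)$, the vector $e$ is fixed and $z$ is standard.

*Steps 1 and 2.* Since $\delta\le1/\log N$, the rule $A_0$ identifies an element of $\mathcal G$ with probability at least $1/2$. Its input has relative entropy at most $s_0^2/2$ with respect to pure noise. Fano's inequality gives $\log|\mathcal G|\le s_0^2+2\log2$, so $\log(|\mathcal G||\mathcal V|)=o(t^2)$. Consequently, uniformly over $\mathcal G\times\mathcal V$,

$$v\cdot X^2[g-\bar g]=\langle g-\bar g,\eta\rangle\,v\cdot\theta+o_P(t).$$

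Some $g\in\mathcal G$ is within $2/\log N$ of $\eta$. For this $g$ we have $\langle g-\bar g,\eta\rangle=\pi_0\pi_1+o(1)$, and learning from it shows that $\max_{\mathcal V}|v\cdot\theta|\ge3t/4$ with probability tending to one. For every $g\in\mathcal G$ we have $|\langle g-\bar g,\eta\rangle|\le\pi_0\pi_1+o(1)$. Hence, with probability tending to one,

$$|\hat v\cdot\theta|\ge t/2,\qquad|\langle\hat g-\bar{\hat g},\eta\rangle|\ge\pi_0\pi_1/2 . \tag{5}$$

*Step 3.* Take the correct $\kappa$, and condition on $X^0,X^1,X^2$ and the randomisation used so far. In (4), $\|e\|=O_P(s_0/t)=o_P(1)$. So the conditional law of the input is within total variation $o_P(1)$ of that of $s_0\eta+z$. We can therefore couple $g_\kappa$ to agree, with probability tending to one, with a labelling $g^*=A_0(s_0\eta+z)$ that is independent of $(X^0,X^1)$.

*Step 4.* Condition on $g^*$ with $d(g^*,\eta)\le\delta$, and take the correct $\kappa'$. With probability tending to one, the learned list contains a vector of contrast at least $(1-\varepsilon/4)t$. Let $v$ be the first such vector. It is independent of $X^1$ and $(I-\Pi_{g^*})X^0$.

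Since $(1-\varepsilon/4)^{3/2}>1-3\varepsilon/4$, representation (4) holds with probability tending to one, and $\|e\|=O_P(1)$. By the Cauchy–Schwarz inequality, the shift $e$ raises the failure probability of $A_1$ to at most $(3/N)^{1/2}\exp(\|e\|^2/2)$. Thus, with probability tending to one, one of the $N^{O(1)}$ outputs of Step 4 satisfies

$$\|g-\eta\|\le\rho((1-\varepsilon)t)^{1/2}+C\sqrt{\log N}/t . \tag{6}$$

*Step 5.* Close the list under complementation, noting that $u_{1-g}=-u_g$, and change the sign of $\hat v$ so that $\hat v\cdot\theta>0$. Up to complementation, the output $\hat\eta$ maximises

$$\langle X^4\hat v,u_g\rangle=B\big(1-\tfrac12\|u_g-u_\eta\|^2\big)+4\varepsilon^{-1/2}\langle z,u_g\rangle .$$

Here $B=(\hat v\cdot\theta)\|\eta-\bar\eta\|\ge ct$ by (5), and $z$ is independent of the list. The argument leading to (3) gives

$$\|u_{\hat\eta}-u_\eta\|\le\min_g\|u_g-u_\eta\|+C\sqrt{\log N}/t \tag{7}$$

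with probability tending to one.

It remains to compare the two distances. We have

$$d(g,\eta)-\|\Pi_\eta(g-\eta)\|^2=\|(I-\Pi_\eta)g\|^2=\bar g(1-\bar g)\big(1-\langle u_g,u_\eta\rangle^2\big),$$

and $\|\Pi_\eta(g-\eta)\|^2=O(d(g,\eta)^2)$ by (A). If $\|u_g-u_\eta\|\to0$, then $g$ is nearly constant on each class of $\eta$. Its variance is bounded below and its correlation with $\eta$ is positive, so $d(g,\eta)\to0$. Therefore, whenever either side tends to zero,

$$d(g,\eta)=(1+o(1))\,\pi_0\pi_1\|u_g-u_\eta\|^2 .$$

Together with (6) and (7), this yields $\ell(\hat\eta,\eta)\le(1+\varepsilon)\rho((1-\varepsilon)t)+O(\log N/t^2)$. ∎

### Proof of Theorem 3.1 (ii)

We may restrict attention to those $N$ for which $\rho((1+\varepsilon)t)\ge\log^4N/t^2$, since otherwise the event in question is empty.

**Step 1: a prior on the labels.** On $[(1+\varepsilon/2)t,(1+\varepsilon)t]$ the function $\rho$ is positive, so it lies between $1/N$ and $1$. Divide this interval into $\lceil\log N\rceil$ pieces of equal logarithmic length. One piece $[se^{-2\gamma},se^{2\gamma}]$, with $\gamma\asymp1/\log N$, satisfies

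$$\rho(se^{-2\gamma})\le e\,q,\qquad\text{where } q=\rho(se^{2\gamma}).$$

Note that $\rho((1+\varepsilon)t)\le q=o(1/\log^2N)$. Set

$$\Lambda=(\varepsilon\gamma s/13)^2q\ \asymp\ qt^2/\log^2N\ \ge\ \log^2N . \tag{8}$$

No rule at contrast $s$ achieves $d\le(1-\varepsilon)q$ with probability at least $e^{-\Lambda}$ for all $\eta$. Otherwise Lemma A.2 would contradict the definition of $q$, since $\sqrt{1-\varepsilon}+6\varepsilon/13<1$. By the minimax theorem, there is a prior on $\mathcal H$ under which

$$\mathbb P\{d(\tilde\eta(s\eta+z),\eta)\le(1-\varepsilon)q\}\le e^{-\Lambda}\quad\text{for every rule }\tilde\eta . \tag{9}$$

Lemma A.2, applied at contrast $se^{-2\gamma}$, also gives a rule $A_2$ at contrast $s$ that achieves $d\le9q$ with probability at least $1-3e^{-\Lambda}$.

**Step 2: a prior on the curves.** Put $\lambda=1+\varepsilon/2$ and $t'=(1+\varepsilon/4)t$. We claim that, at weight $\lambda$,
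$$\sup_{\hat v}\inf_{f\in\Theta}\mathbb P_f\{|\hat v\cdot\theta|\ge t'\}\to0 .$$

Otherwise, along a subsequence, some learner succeeds with probability at least $e^{-\Lambda_0}$ for a constant $\Lambda_0\ge2$. Split a labelled sample of weight $1+\varepsilon$ into samples of weights $1+3\varepsilon/4$ and $\varepsilon/4$. By Lemma A.1 the first gives a list of bounded size that contains a vector of contrast at least $t'$ with probability above $0.7$. Maximising $|v\cdot(Y_1-Y_0)|$ over this list on the second sample loses only $O_P(1)$ in contrast. Then $\tau_{1+\varepsilon}>t$ for large $N$, a contradiction.

By the minimax theorem, there is a finitely supported prior on $\Theta$ under which

$$\sup_{\hat v}\ \mathbb P\{|\hat v(Y)\cdot\theta|\ge t'\}\to0 , \tag{10}$$

where $Y$ is a labelled sample of weight $\lambda$. From now on $\eta$ and $f$ are drawn independently from these priors.

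**Step 3: trimming the posterior.** Let $\nu_Y$ be the posterior of $f$, and let $a(Y)=\max_{|v|=1}\nu_Y\{v\cdot\theta\ge t'\}$. By (10), $\mathbb E\,a(Y)\to0$. There are weights $0\le\psi(f,Y)\le1$ such that

$$\int\psi\,d\nu_Y=1-a(Y),\qquad\Big|\int\theta\,\psi\,d\nu_Y\Big|\le t'(1-a(Y)).$$

Indeed, the vectors $\int\theta\psi\,d\nu_Y$ allowed by the first condition form a compact convex set. If this set missed the ball in the second condition, some unit vector $v$ would give $\int v\cdot\theta\,\psi\,d\nu_Y>t'(1-a(Y))$ for all such $\psi$. But $\{v\cdot\theta<t'\}$ has mass at least $1-a(Y)$, so it supports one of them, which is a contradiction. Choosing the solution of least Euclidean norm makes $\psi$ measurable.

Using an independent uniform variable, define an event $G$ with $\mathbb P(G\mid f,Y)=\psi(f,Y)$. Write $\mathbb P^G$ and $\mathbb E^G$ for conditioning on $G$. Then

$$\mathbb P(G)\to1,\qquad|\mathbb E^G(\theta\mid Y)|\le t' . \tag{11}$$

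**Step 4: a batch that can be replaced by noise.** Choose integers $k$ with $k/\log^2N\to\infty$ and $k(\delta+q)\to0$. Put

$$h=\lambda\pi_0\pi_1/k,\qquad h'=9q,$$

so that $\delta+h'=o(h)$. Realise $Y$ as the mean of $k$ labelled samples of weight $\lambda/k$, independent given $f$, which we call batches. A batch is equivalent to its pooled mean $\pi_0Y_0+\pi_1Y_1$ and its difference $Y_1-Y_0\sim\mathcal N(\theta,I/h)$. These two are independent given $f$.

Let $\mu_j=\mathbb E^G(\theta\mid\text{batches }1,\dots,j)$. This is a martingale under $\mathbb P^G$, and $|\mu_k|\le t'$ by (11) and the sufficiency of $Y$. Thus $\sum_j\mathbb E^G|\mu_{j+2}-\mu_j|^2\le2t'^2$. We can therefore fix $j\le k-2$ with

$$\lambda j/k\ge1+\varepsilon/4,\qquad\mathbb E^G|\mu_{j+2}-\mu_j|^2\le Ct^2/k . \tag{12}$$

Let $F$ denote the first $j$ batches, and let $Z$ be the difference in batch $j+1$. Realise the difference in batch $j+2$ as the precision-weighted mean of independent Gaussian observations $Z',Z'',Z'''$ of $\theta$, with precisions $h',h',h-2h'$. Let $v=v(F)$ be a unit vector of which $\mu_j$ is a multiple, and let $P_\perp=I_n-vv^T$. We claim that

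$$\mathbb E^G\,K\Big(\mathrm{Law}^G(P_\perp Z'\mid F,Z)\ \Big\|\ \mathcal N(0,P_\perp/h')\Big)\le Cqt^2/k+2=o(\Lambda). \tag{13}$$

To prove this, put $u(x)=\mathbb P(G\mid f,F,Z,Z'=x)$. The sample $Y$ depends on $(Z',Z'')$ only through their sum. So, for fixed $(f,F,Z)$, we have $u(x)=\mathbb E\chi(x+Z'')$ for some $0\le\chi\le1$. Differentiating the Gaussian density gives $\nabla u(x)=h'\,\mathbb E[\chi(x+Z'')(Z''-\theta)]$. The Cauchy–Schwarz inequality, applied in the direction of $\nabla u$, yields $|\nabla u|^2\le h'u$. Hence

$$\mathbb E^G|\nabla\log u(Z')|^2=\frac{\mathbb E\,[\,|\nabla u(Z')|^2/u(Z')\,]}{\mathbb P(G)}\le\frac{h'}{\mathbb P(G)} .$$

The density $\phi$ of $Z'$ given $(F,Z,G)$ is proportional to $\sum_f\mathbb P(f\mid F,Z)\,e^{-h'|x-\theta|^2/2}u(x)$. With $\varphi$ the density of $\mathcal N(\mu_j,I/h')$, it follows that

$$\nabla\log(\phi/\varphi)(x)=\mathbb E^G\big[h'(\theta-\mu_j)+\nabla\log u(x)\ \big|\ F,Z,Z'=x\big].$$

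The logarithmic Sobolev inequality now gives

$$\mathbb E^GK(\phi\,\|\,\varphi)\le h'\,\mathbb E^G\big|\mathbb E^G(\theta\mid F,Z,Z')-\mu_j\big|^2+1/\mathbb P(G).$$

The variable $Z'$ equals the difference in batch $j+2$ plus a noise independent of $f$, the batches and $G$. So $\mathbb E^G(\theta\mid F,Z,Z')=\mathbb E^G(\mu_{j+2}\mid F,Z,Z')$. By Jensen's inequality and (12), the first term is at most $Cqt^2/k$. Projecting by $P_\perp$ annihilates $\mu_j$ and cannot increase relative entropy. This proves (13), where the last equality follows from (8) and the choice of $k$.

**Step 5: building the functional image.** Take independent grey-level images $y_0,y_1$ of $\eta$, with contrasts $s_0$ and $s_*=(s^2-s_0^2)^{1/2}$. Together they are equivalent to one image of contrast $s$. Let $g_0=A_0(y_0)$, and let $g_1$ be the output of $A_2$ on the combined image. Let $\Pi_0$ and $\Pi_1$ be the projections on $\mathrm{span}(1,g_0)$ and $\mathrm{span}(1,g_0,g_1)$. Define

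$$w_0=(I-\Pi_0)\eta,\qquad w_1=(\Pi_1-\Pi_0)\eta,\qquad w_2=(I-\Pi_1)\eta,\qquad\hat b=v\cdot Z .$$

Thus $w_0=w_1+w_2$ and $w_1\perp w_2$. Let

$$\Omega=\{\|w_0\|^2\le\delta,\ \ \|w_2\|^2\le h',\ \ |\hat b|\le s_*\}.$$

We have $\mathbb P(\Omega)\to1$. The first two conditions follow from the guarantees for $A_0$ and $A_2$. For the third, $F$ can be simulated from $Y$, so $v(F)$ is a learner and (10) applies to it. Moreover $s_*-t'\ge ct$, while $\hat b-v\cdot\theta$ is centred Gaussian with variance $1/h=o(t^2)$.

On $\Omega$ we build an array $\tilde X$ from three orthogonal parts.

(a) *The part $\Pi_0\tilde X$.* Apply the map $(x_0,x_1)\mapsto\Pi_0\{x_0(1-\eta)+x_1\eta\}$, coordinate by coordinate, to the mean of the batches in $F$. Given $(\eta,f,y_0)$, the result has the same mean as $\Pi_0X$. By (A) and (12),
$$\|\Pi_0\{x_0(1-\eta)+x_1\eta\}\|^2\le(\lambda j/k)(\pi_0x_0^2+\pi_1x_1^2),$$
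so its covariance is at most the identity. Add independent noise to make it the identity on the range of $\Pi_0$.

(b) *The direction $v$.* With a fresh standard noise $z'$, set
$$(I-\Pi_0)\tilde Xv=(I-\Pi_0)\big\{(\hat b/s_*)\,y_1+(1-\hat b^2/s_*^2)^{1/2}z'\big\}.$$

(c) *The other directions.* Set
$$(I-\Pi_0)\tilde XP_\perp=w_1\otimes P_\perp Z+w_2\otimes P_\perp Z'+W,$$
where $W$ is fresh centred Gaussian noise with covariance
$$\big(I-\Pi_0-w_1w_1^*/h-w_2w_2^*/h'\big)\otimes P_\perp .$$
Here $ww^*$ is the operator $x\mapsto\langle w,x\rangle w$. This covariance is nonnegative on $\Omega$.

We show that under $\mathbb P$ the law of $(\eta,f,\tilde X)$ is within total variation $o(1)$ of that of $(\eta,f,X)$. For this purpose only, extend the construction outside $\Omega$ as follows. If $\|w_0\|^2>\delta$, draw $\tilde X$ from (1). Otherwise keep (a). Replace (b) by $\hat bw_0+(I-\Pi_0)z'$ if $|\hat b|>s_*$, and draw (c) afresh from its law under (1) if $\|w_2\|^2>h'$.

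Condition on $(\eta,f,F,y_0)$ with $\|w_0\|^2\le\delta$. Then $v$ is fixed, and $\hat b$, $P_\perp Z$, $P_\perp Z'$, $y_1$ are independent. Given also $(\hat b,y_1,z')$, part (c) is Gaussian with mean $w_0\otimes P_\perp\theta$ and covariance $(I-\Pi_0)\otimes P_\perp$, whatever the value of $g_1$. So (c) has the correct law and is independent of (b).

Part (b) equals $\hat bw_0$ plus independent standard noise on the range of $I-\Pi_0$, with $\hat b\sim\mathcal N(v\cdot\theta,1/h)$. Its law is correct except in one direction, where the variance is $1+\|w_0\|^2/h=1+o(1)$. Thus the conditional law of $(I-\Pi_0)\tilde X$ is uniformly within $o(1)$ of the correct law, which does not depend on $F$. Integrating over $F$ gives (a) its correct law and proves the assertion.

**Step 6: reduction to the grey-level problem.** Fix an estimator $\hat\eta$ and let

$$S=\Omega\cap\{\ell(\hat\eta(\tilde X),\eta)\le(1-\varepsilon)q\}.$$

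This event depends on $(\eta,y_0,y_1)$, on $(F,Z,P_\perp Z')$ and on auxiliary randomisation. The three groups are independent under $\mathbb P^G$. Let $\mathbb Q$ be their joint law after replacing $P_\perp Z'$ by a fresh $\mathcal N(0,P_\perp/h')$ vector. By (13), $K(\mathbb P^G\,\|\,\mathbb Q)=o(\Lambda)$ on these variables.

Under $\mathbb Q$, part (c) is $w_1\otimes P_\perp Z$ plus Gaussian noise with covariance $(I-\Pi_0-w_1w_1^*/h)\otimes P_\perp$. The vector $w_2$ no longer appears. Given $(y_0,y_1)$, the construction and the event $\Omega$ now involve $\eta$ only through the three numbers $\bar\eta$, $\langle g_0,\eta\rangle$ and $\langle g_1,\eta\rangle$. Indeed, these determine $\Pi_0\eta$, $w_1$, $\|w_0\|$ and $\|w_2\|$.

Consider the following grey-level rule at contrast $s$. It splits its input into $(y_0,y_1)$, draws $(F,Z)$ from their law given $G$, and guesses the three numbers uniformly in $\{0,1/N,\dots,1\}$. It then builds $\tilde X$ as under $\mathbb Q$, and returns $\hat\eta(\tilde X)$ or its complement at random. Applying (9) to this rule and using (8), we obtain for large $N$

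$$\mathbb Q(S)\le2(N+1)^3e^{-\Lambda}\le e^{-\Lambda/2}.$$

Data processing for the indicator of $S$ gives

$$\mathbb P^G(S)\le\frac{K(\mathbb P^G\,\|\,\mathbb Q)+\log2}{\Lambda/2}\to0 .$$

Since $\mathbb P(G\cap\Omega)\to1$, Step 5 shows that $\mathbb P\{\ell(\hat\eta(X),\eta)\le(1-\varepsilon)q\}\to0$ under our prior, uniformly in $\hat\eta$. As $q\ge\rho((1+\varepsilon)t)$, the proof is complete. ∎

### Proof of Proposition 4.1

Write $Z=Y_1-Y_0=\theta+\sigma_0\xi$, with $\sigma_0^2=1/(\lambda\pi_0\pi_1)$. To bound $\tau_\lambda$ from above we take $f=(-\pi_1\theta,\pi_0\theta)$. The pooled mean is then pure noise independent of $Z$, so $Z$ is sufficient.

(a) Uniformly over $\Theta$,
$$(Z\cdot\theta)^2/|Z|^2=(1+o_P(1))\,|\theta|^4/(|\theta|^2+n\sigma_0^2).$$
The leading term increases with $|\theta|$, so the learner $Z/|Z|$ attains the stated value. Conversely, take $\theta$ uniform on $\{|\theta|^2=E\}$. The posterior is invariant under the orthogonal maps that fix $Z$. So the component of any $\hat v$ orthogonal to $Z$ contributes to $\hat v\cdot\theta$ a term with second moment at most $E/(n-1)$. This is $o(E^2/(E+n))$, and the other component contributes at most $|Z\cdot\theta|/|Z|$.

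(b) The Besov constraint implies $\sum_k|\theta_{jk}|^p\le CE\,(D/2^j)^{p\alpha'}$. Let $j_0\ge0$ be the least integer with $2^{j_0}\ge C_0D$. Obtain $\hat\theta$ by soft thresholding $Z$ at $u_j=2\sigma_0\sqrt{(j-j_0)_+}$ on level $j$. Thresholds of this form appear in Lepski and Spokoiny (1999). For a large constant $C_0$,

$$\sum_{|\theta_{jk}|<2u_j}\theta_{jk}^2\le CE\sum_{j>j_0}(2u_j)^{2-p}(D/2^j)^{p\alpha'}\le E/2 .$$

We always have $\theta_{jk}\mathbb E\hat\theta_{jk}\ge0$, and this quantity is at least $\theta_{jk}^2/2$ when $|\theta_{jk}|\ge2u_j$. Hence $\mathbb E\,\hat\theta\cdot\theta\ge|\theta|^2/4$. Soft thresholding is 1-Lipschitz, so $\mathrm{Var}(\hat\theta\cdot\theta)\le\sigma_0^2|\theta|^2$. Also $|\hat\theta_{jk}|\le|\theta_{jk}|+(\sigma_0|\xi_{jk}|-u_j)_+$, which gives

$$\mathbb E|\hat\theta|^2\le2|\theta|^2+C\sum_j2^je^{-2(j-j_0)_+}\le C(|\theta|^2+D).$$

By the inequalities of Chebyshev and Markov, $\hat\theta/|\hat\theta|$ has contrast at least $c|\theta|^2/\sqrt{|\theta|^2+D}\ge cT$ with probability at least $1/2$.

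For the converse, a single coefficient on level $0$ shows that $\tau_\lambda\le\sqrt E$. This suffices when $D\le C_1E$, for a large constant $C_1$. Otherwise let $k=\lceil E\rceil$, and choose a level with $c_1D/2<2^j\le c_1D$, where $c_1=2^{-1/(p\alpha')}$. In this level form $k$ blocks of $B=\lfloor2^j/k\rfloor\ge1$ coefficients. Independently in each block, set one uniformly chosen coefficient of $\theta$ to $\pm1$ at random. All other coefficients vanish. The resulting pairs belong to $\Theta$.

The posterior mean of coefficient $i$ is $\sinh(Z_i/\sigma_0^2)/\sum_l\cosh(Z_l/\sigma_0^2)$, where $l$ ranges over its block. Its second moment is at most $C/B^2$. The blocks are independent under the posterior and each has norm one, so the posterior variance of $v\cdot\theta$ is at most one for every unit vector $v$. Every learner thus satisfies $\mathbb E(\hat v\cdot\theta)^2\le Ck/B+1\le CT^2$. Markov's inequality gives $\tau_\lambda\le CT$.

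(c) The Lipschitz functions have a uniform $1/t$-net of log-cardinality $O(t)$. The corresponding labellings approximate $\mathcal H$ within $d\le1/t+N^{-1/2}$. Least squares over this net achieves $d=O(1/t)$, by (3) with $x^2\asymp t$.

For the converse we use the following standard observation.

(★) *Suppose that $\mathcal H$ contains all labellings obtained from a fixed one by switching any of $k\to\infty$ disjoint sets, each containing a proportion $\asymp t^{-2}$ of the pixels. Then $\rho(Ct)\ge ck/t^2$ for each fixed $C$.*

Indeed, under the uniform prior the switches are independent given the data, and each is observed with a bounded signal-to-noise ratio. With probability tending to one, a fixed fraction of them have posterior probabilities bounded away from $0$ and $1$. Any rule therefore mislabels at least half of each of $c'k$ sets, with probability tending to one.

Now divide $[0,1]$ into $k=\lceil t\rceil$ equal intervals. On each, add to the constant $\pi_1$, with either sign, a zigzag of slopes $\pm1$ and height $1/(4k)$ that vanishes at the endpoints and has integral zero. Since $t=o(\sqrt N)$, each sign switches a proportion $\asymp t^{-2}$ of the pixels, and (★) applies. ∎

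### Proof of Theorem 3.2

(i) A quad-tree with at most $m$ leaves is described by $O(m)$ bits. So $\mathcal H=\bigcup_L\mathcal H_L$ has at most $e^{Cm}$ elements. Split $X$ into $X^0,X^1$ with weights $1-\varepsilon/4$ and $\varepsilon/4$.

For each $L'$ and each $g\in\mathcal H_{L'}$, form the class means of $X^0$ under $g$ and add noise to reach weight $1-\varepsilon/2$. For each pair of classes, apply Lemma A.1, with $\Lambda=\log N$, to a learner attaining $\tau^{L'}_{1-\varepsilon}/2$. This gives a set $\mathcal V$ of at most $e^{Cm}$ unit vectors. The choice $g=\eta$ shows that, with probability tending to one, every pair of true classes has contrast at least $t/2$ along some $v\in\mathcal V$.

Let $\Pi_g$ project on the images constant on the classes of $g$, and let $\Pi_{g,g'}$ do the same for the common refinement of $g$ and $g'$. *Accept* $g\in\mathcal H$ if

$$\|(\Pi_{g,g'}-\Pi_g)X^1v\|^2\le C_1m\quad\text{for all }g'\in\mathcal H,\ v\in\mathcal V .$$

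Return an accepted labelling with the fewest classes. The projections have rank at most $L_{\max}^2$. For large $C_1$, a union bound shows that the noise alone satisfies all these inequalities, for all $g$, with probability tending to one.

On this event $\eta$ is accepted, so the output $g$ has at most $L$ classes. Let $\phi_v(i)=v\cdot f_{\eta(i)}$. Taking $g'=\eta$ gives $\|(I-\Pi_g)\phi_v\|^2\le4C_1m$ for all $v\in\mathcal V$. If a class of $g$ meets two true classes, each in a proportion at least $x$ of the image, the left side is at least $xt^2/8$ for some $v$. Hence $x\le32C_1m/t^2=o(1)$.

Each true class meets some class of $g$ in a proportion bounded below, and these classes of $g$ must therefore be distinct. So $g$ has exactly $L$ classes, and all other intersections have proportion at most $32C_1m/t^2$.

(ii) Passing to subsequences, fix a pair $a,b$ attaining $\tau^L_{1+\varepsilon}$. Let $k$ be the power of four in $(m/16,m/4]$. Colour the uniform partition into $k$ squares with proportions within $O(1/m)$ of the prescribed ones. Take a dyadic square in a corner, made of $k$ equal squares of area in $[t^{-2},4t^{-2})$, and recolour these squares with $a$ or $b$ in every possible way. The resulting RDP has at most $2k+3\log_4N\le m$ squares, and the proportions change by at most $m/t^2$. So all these labellings lie in $\mathcal H_L$.

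The set of pixels coloured $a$ or $b$ is fixed. Let it have $N'=p_*N$ elements, and let $p_c$ be the proportion of any other class $c$. Consider model (1) on these $N'$ pixels, with the two extended curves

$$\big(\sqrt{p_*}\,f_a,\ (\sqrt{p_c}\,f_c)_{c\ne a,b}\big),\qquad\big(\sqrt{p_*}\,f_b,\ (\sqrt{p_c}\,f_c)_{c\ne a,b}\big).$$

The original image can be simulated from this one. After rescaling, the first block gives the pixels coloured $a$ or $b$. The averages of the other blocks give the remaining class means, which are sufficient for the remaining pixels.

For large $N$, a labelled sample of weight $1+\varepsilon/2$ in the new model can be simulated from one of weight $1+\varepsilon$ in the original model. The two extended curves differ only by $\sqrt{p_*}(f_a-f_b)$ in the first block. Hence the new model has $\tau_{1+\varepsilon/2}\le t$.

In the new model $\rho(ct)\asymp m/t^2$ for every fixed $c$. The lower bound is (★), and the upper bound is the area of the corner square. Thus (A) and (B) hold, and $\log^4N=o(m)$. Theorem 3.1 (ii) gives an error of at least $cm/t^2$. Finally, an $L$-class estimate with error $r=o(1)$ yields a two-class estimate with error $O(r)$, because its classes can be named from the known colouring outside the corner square. ∎

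## REFERENCES

Antoniadis, A., Bigot, J. & von Sachs, R. (2006), A multiscale approach for statistical characterization of functional images, Discussion Paper 0623, Institut de statistique, Université catholique de Louvain.

Azizyan, M., Singh, A. & Wasserman, L. (2013), Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation, *Advances in Neural Information Processing Systems*, **26**.

Bhattacharyya, S. & Sang, H. (2026), Consistent spatial clustering of complex objects via Bregman geometry, arXiv:2610.04166.

Borell, C. (1982), Positivity improving operators and hypercontractivity, *Mathematische Zeitschrift*, **180**, 225–234.

Delaigle, A., Hall, P. & Pham, T. (2019), Clustering functional data into groups by using projections, *J. R. Statist. Soc., B*, **81**, 271–304.

Donoho, D. L. (1999), Wedgelets: nearly minimax estimation of edges, *Annals of Statistics*, **27**, 859–897.

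Eldan, R. (2020), Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probability Theory and Related Fields*, **176**, 737–755.

Gross, L. (1975), Logarithmic Sobolev inequalities, *American Journal of Mathematics*, **97**, 1061–1083.

Kim, K. & Ohn, I. (2026), Rate-optimal neural boundary detection from unlabeled noisy images, arXiv:2606.00715.

Kolaczyk, E., Ju, J. & Gopal, S. (2005), Multiscale, multigranular statistical image segmentation, *J. Am. Statist. Assoc.*, **100**, 1358–1369.

Korostelev, A. P. & Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, Springer, New York.

Koshevoy, G. & Mosler, K. (1997), Zonoid trimming for multivariate distributions, *Annals of Statistics*, **25**, 1998–2017.

Le Cam, L. (1986), *Asymptotic Methods in Statistical Decision Theory*, Springer, New York.

Lepski, O. V. & Spokoiny, V. G. (1999), Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative, *Bernoulli*, **5**, 333–358.

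Liu, J., van Handel, R. & Verdú, S. (2020), Second-order converses via reverse hypercontractivity, *Mathematical Statistics and Learning*, **2**, 103–163.

Ma, T., Verchand, K. A. & Samworth, R. J. (2024), High-probability minimax lower bounds, arXiv:2406.13447.

Madrid Padilla, O. H., Yu, Y. & Rinaldo, A. (2021), Lattice partition recovery with dyadic CART, *Advances in Neural Information Processing Systems*, **34**.

Montanari, A. (2008), Estimating random variables from random sparse observations, *European Transactions on Telecommunications*, **19**, 385–403.

Nagda, A. & Wein, A. S. (2026), From weak to strong testing in Gaussian models, arXiv:2609.36050.

Ndaoud, M. (2022), Sharp optimal recovery in the two component Gaussian mixture model, *Annals of Statistics*, **50**, 2096–2126.

Nemirovski, A. (2000), Topics in non-parametric statistics, *Lecture Notes in Mathematics*, **1738**, 85–277, Springer.

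Wang, T. & Samworth, R. J. (2018), High dimensional change point estimation via sparse projection, *J. R. Statist. Soc., B*, **80**, 57–83.
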